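# Diffusion Decoders Can Miss the Entire 3 dB Gain

Claude

*Autonomous unpublished manuscript*

## Abstract

DiffC compresses data by transmitting a copy corrupted by Gaussian noise and decoding it with a diffusion model. Under squared error and with an exact model, the probability flow is the best perfectly realistic decoder for smooth sources with independent components. For general smooth sources, it gains 3 dB over ancestral sampling at high bitrates. We show how badly it can fail outside of these cases.

For every noise level, we construct smooth high-dimensional sources on which some perfectly realistic decoder gains almost 3 dB while the flow gains almost nothing. The lower bound holds for every decoder that passes through the marginals of the diffusion within a given speed limit. For the best decoder of this kind, the worst-case loss is exactly a factor of 2. On a self-similar source, the loss recurs along a sequence of bitrates tending to infinity. Finally, in the limit of low bitrates, mixtures of four Gaussians in the plane can force the flow to use an arbitrarily large multiple of the bits needed by the best decoder.

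## 1 Introduction

We study the decoder in lossy compression with *perfect realism*, where a reconstruction $\hat X$ should be close to the data $X$ and must have the same distribution. In the DiffC scheme of Theis et al. (2022), the receiver obtains the data plus Gaussian noise and runs a diffusion model backwards. The noise level fixes the bitrate, so any improvement of the decoder costs no bits.

Ancestral sampling is always perfectly realistic, and no decoder can have less than half its squared error. At most 3 dB are therefore at stake. Theis et al. (2022) showed that the probability flow collects all of them for smooth sources as the noise vanishes. They also showed that it is optimal at every noise level for rotations of smooth sources with independent components, and they asked whether this extends to more distributions. Even without exact optimality, one might expect the flow to collect a fixed share of whatever gain is available.

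We show that it does not. In Section 3, we define *gradual* decoders, which retrace the marginals of the diffusion at a bounded speed. They include the flow, ancestral sampling, and samplers with bounded amounts of Langevin noise. In Section 4, we construct smooth sources, tuned to a given noise level and speed limit, for which almost 3 dB are available and gradual decoders obtain almost none (Theorem 1). The data come in two types that are easy to tell apart. The good decoder deliberately outputs the wrong type, which a gradual decoder cannot do.

Two further results cover the ends of the rate-distortion curve. Without smoothness, the loss can recur at arbitrarily high bitrates (Theorem 2). At low bitrates, the flow's penalty in rate is unbounded already in two dimensions (Theorem 3). All results assume squared error and exact knowledge of the source distribution.

Throughout, $\|\cdot\|$ is the Euclidean norm, $\varphi$ is the standard normal density, and information is measured in nats. The letters $N$ and $U$ denote independent standard normal scalars and vectors.

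## 2 Related work

Blau and Michaeli (2018) showed that realism at most doubles the minimum mean squared error. Freirich et al. (2021) identified the best realistic decoder as an optimal transport of the posterior mean. Our good decoder is an instance of this recipe with an explicit coupling.

The closest results to ours are Theorems 2 and 3 of Theis et al. (2022), described above. More recently, Wang et al. (2026) and Zilberstein et al. (2026) obtained optimal distortion-perception trade-offs from variants of the flow for Gaussian sources. We are not aware of an earlier lower bound on the flow's worst-case loss relative to the best decoder.

The flow map was studied by Kim and Milman (2012) and is in general not an optimal transport (Tanana, 2021; Lavenant and Santambrogio, 2022). Those results concern transport between noise and data. The distortion of a decoder instead depends on transport between the posterior mean and the data.

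Our construction uses known tools. The estimation error of a good channel code jumps to that of an uncoded input at the decoding threshold (Peleg et al., 2007; Merhav et al., 2010). We prove the version we need by random coding and the truncation argument for soft covering (Hayashi, 2006; Cuff, 2013). Diffusion samplers are known to commit to a cluster once clusters separate (Biroli et al., 2024; Li and Chen, 2024). Our proof of this for all gradual decoders resembles stability arguments in random optimization (Gamarnik, 2021). Ghio et al. (2024) related phase transitions to the computational difficulty of diffusion sampling, whereas our obstruction persists with exact scores.

## 3 Decoding with diffusion

Let $X$ take values in $\mathbb R^M$. DiffC communicates $\sqrt{1-\sigma^2}X+\sigma U$. After rescaling, the receiver holds $Y_T$, where

$$Y_t=X+\sqrt t\,U,\qquad T=\sigma^2/(1-\sigma^2).$$

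Like Theis et al. (2022), we take $I[X,Y_T]$ as the rate. Let $p_t$ be the distribution of $Y_t$, let $m_t(y)=\mathbb E[X\mid Y_t=y]$, and let $\mathrm{mmse}=\mathbb E\|X-m_T(Y_T)\|^2$.

A *decoder* produces $\hat X$ from $Y_T$ and independent randomness. Its distortion is

$$\mathbb E\|\hat X-X\|^2=\mathrm{mmse}+\mathbb E\|\hat X-m_T(Y_T)\|^2. \tag{1}$$

It is *realistic* if $\hat X\sim X$. Let $D_{\rm opt}$ be the smallest distortion of a realistic decoder. Freirich et al. (2021) showed that

$$D_{\rm opt}=\mathrm{mmse}+W_2^2\big(P_X,P_{m_T(Y_T)}\big), \tag{2}$$

where $W_2$ is the Wasserstein distance.

Diffusion decoders start at $\hat Y_T=Y_T$ and let $t$ decrease to zero in

$$d\hat Y_t=\tfrac{1+\gamma_t}{2}\nabla\ln p_t(\hat Y_t)\,|dt|+\sqrt{\gamma_t}\,dW_t. \tag{3}$$

Every bounded schedule $\gamma_t\ge0$ gives $\hat Y_t\sim p_t$ (Song et al., 2021; Karras et al., 2022). The choice $\gamma_t=0$ is the probability flow, with distortion $D_F$. The choice $\gamma_t=1$ is ancestral sampling, with distortion $D_A=2\,\mathrm{mmse}$. Our main bound needs only two properties of these processes.

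**Definition.** A decoder is *$\Gamma$-gradual* if its output is the endpoint $\hat Y_0$ of a process with $\hat Y_T=Y_T$ such that, for all $s,t\in[0,T]$,

$$\hat Y_t\sim p_t\qquad\text{and}\qquad \mathbb E\|\hat Y_t-\hat Y_s\|^4\le(\Gamma M|t-s|)^2. \tag{4}$$

Let $D_\Gamma$ be the infimum of the distortion over these decoders.

The process need not be Markov and may be designed for the source. The flow and ancestral sampling are both 2-gradual, and every bounded schedule in Eq. 3 is $\Gamma$-gradual for some $\Gamma$ that does not depend on the source (Appendix A). For $\Gamma\ge2$, it follows that

$$D_\Gamma\le D_F\qquad\text{and}\qquad D_{\rm opt}\le D_\Gamma\le D_A\le 2D_{\rm opt}. \tag{5}$$

## 4 A worst-case analysis

We first describe the construction informally and then state the results.

### 4.1 Two scalar sources

Let $S$ be a uniform sign, let $a$ be large, and observe $aS+N$. The posterior mean is

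$$\xi=g(aS+N),\qquad g(y)=a\tanh(ay).$$

It usually lies very close to $\pm a$. Its *defect* $\Delta=a-|\xi|$ is large only when the observation is ambiguous. Define

$$\alpha=\mathbb E(aS-\xi)^2,\qquad \beta=\mathbb E\Delta^2.$$

The posterior mean has error $\alpha$, rounding it to $\pm a$ gives $\alpha+\beta$, and ancestral sampling gives $2\alpha$.

Now regard $\xi$ itself as a source. Its defects are so rare that unit noise hides nearly all of them. If the receiver knows the sign of $\xi$, the posterior mean is essentially $a\,\mathrm{sign}(\xi)$, with error $\beta$. Denoising thus turns the first source into the second and, given the sign, the second back into the first.

The sign is cheap to supply. With $r=\varphi(a)/a$, both $\alpha$ and $\beta$ are of order $a^2r$, but only $O(ar)$ nats about the sign are missing from the observation (Appendix B).

### 4.2 A source with two types

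Let $M=2n$. Draw independently a uniform type $K\in\{1,2\}$, a uniform $S\in\{\pm1\}^n$, and defects $\Delta_1,\dots,\Delta_n$ distributed as above. For a hash function $h:\{\pm1\}^n\to\{\pm1\}^n$ and small amplitudes $b_1<b_2$, set

$$V=\begin{cases}\big(aS,\ b_1h(S)\big)&\text{if }K=1,\\[2pt] \big((S_i(a-\Delta_i))_{i\le n},\ b_2h(S)\big)&\text{if }K=2.\end{cases} \tag{6}$$

The hash contributes almost nothing to the distortion, but its amplitude reveals the type. We choose $b_2$ so that the hash determines $S$ at unit noise. We choose $b_1$ so that the hash is useless at unit noise but determines $S$ at slightly lower noise.

The posterior mean of each type then looks like a sample of the other type. A decoder that swaps the types is therefore realistic at almost no cost.

A gradual decoder must keep the type. On type 1, it must also commit to $S$ almost immediately. Since it has barely moved by then, its choice behaves like a posterior sample. The approximate distortions, divided by $n$, are as follows.

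| Decoder | Type 1 | Type 2 |
|---|---|---|
| Posterior mean | $\alpha$ | $\beta$ |
| Swaps the types | $\alpha$ | $\beta$ |
| Realistic and keeps the type | $\ge\alpha+\beta$ | $\ge2\beta$ |
| Gradual | $\ge2\alpha$ | $\ge2\beta$ |

### 4.3 Lower bounds

**Theorem 1.** *Let $\varepsilon\in(0,1)$, $\Gamma\ge2$ and $T>0$. There is a $c>0$ such that, for all sufficiently large even $M$, some source in $\mathbb R^M$ satisfies*

$$D_\Gamma\ge(2-\varepsilon)D_{\rm opt}\qquad\text{and}\qquad D_{\exp(cM)}\ge\big(3-\tfrac\pi2-\varepsilon\big)D_{\rm opt}$$

*at noise level $T$. The source is a bounded random vector plus independent isotropic Gaussian noise. In particular, it has a smooth density with finite Fisher information.*

*Proof.* See Appendix C.

Together with Eq. 5, this shows that the supremum of $D_\Gamma/D_{\rm opt}$ over sources and dimensions is exactly 2 for every $\Gamma\ge2$. It also gives

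$$D_{\rm opt}\le \frac{D_A}{2-\varepsilon}\qquad\text{and}\qquad D_F\ge\Big(1-\frac\varepsilon2\Big)D_A.$$

So nearly the whole gain is available, and the flow misses nearly all of it. By Eq. 2, the posterior mean is already almost realistic, with $W_2^2\le\varepsilon\cdot\mathrm{mmse}$. The flow nearly doubles the error in removing this small discrepancy. The second bound says that about 1.55 dB are lost even by decoders whose speed limit is exponential in the dimension.

For a fixed smooth source with finite Fisher information, the flow's loss disappears as $T\to0$ (Theis et al., 2022, Theorem 2). Without smoothness, it need not.

**Theorem 2.** *Let $\varepsilon\in(0,1)$ and $\Gamma\ge2$. There are a dimension $M$, a bounded self-similar source in $\mathbb R^M$ without atoms, and a $\lambda\in(0,1)$ such that $D_\Gamma\ge(2-\varepsilon)D_{\rm opt}$ at every noise level $T=\lambda^{2k}$, $k=0,1,2,\dots$*

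*Proof.* See Appendix D.

Since the source has no atoms, the bitrates at these noise levels tend to infinity.

Our last result compares rates at equal distortion and concerns only the flow. Let $R_F(D)$ be the infimum of $I[X,Y_T]$ over noise levels with $D_F\le D$, and define $R_{\rm opt}(D)$ in the same way. Both use the DiffC encoder. At rate zero, the distortion is $D_{\max}=2\,\mathrm{tr}\,\mathrm{Cov}(X)$.

**Theorem 3.** *For every $L>0$, there is a mixture of four Gaussians with identity covariance in $\mathbb R^2$ such that $R_F(D)\ge L\,R_{\rm opt}(D)$ for all $D<D_{\max}$ sufficiently close to $D_{\max}$.*

*Proof.* See Appendix E.

Two dimensions are necessary, because the flow is optimal for smooth scalar sources.

## 5 Discussion

Theis et al. (2022) asked how far the optimality of the flow extends. Over all smooth sources, it does not hold up to any factor below 2 in distortion, or up to any constant factor in rate. The loss in distortion cannot be repaired by a bounded noise schedule, or by any other change that respects the marginals and a fixed speed limit.

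The examples have limitations. In Theorem 1 the dimension is very large, and the noise level lies just above a decoding threshold. The theorem compares distortions for the same message and does not imply a large penalty in rate. Theorem 3 gives such a penalty, but only where both distortions are close to $D_{\max}$. Neither result says that natural images behave in this way.

We do not know the worst distortion ratio in a fixed dimension $M\ge2$ or among log-concave sources. Nor do we know whether $3-\pi/2$ is the right constant for exponentially fast decoders.

## References

- G. Biroli, T. Bonnaire, V. de Bortoli, and M. Mézard. Dynamical regimes of diffusion models. *Nature Communications*, 2024.
- Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.
- P. Cuff. Distributed channel synthesis. *IEEE Trans. Inf. Theory*, 2013.
- D. Freirich, T. Michaeli, and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.
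- D. Gamarnik. The overlap gap property: A topological barrier to optimizing over random structures. *PNAS*, 2021.
- D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová. Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective. *PNAS*, 2024.
- D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Trans. Inf. Theory*, 2006.
- T. Karras, M. Aittala, T. Aila, and S. Laine. Elucidating the design space of diffusion-based generative models. *NeurIPS*, 2022.
- Y.-H. Kim and E. Milman. A generalization of Caffarelli's contraction theorem via (reverse) heat flow. *Math. Ann.*, 2012.
- H. Lavenant and F. Santambrogio. The flow map of the Fokker–Planck equation does not provide optimal transport. *Appl. Math. Lett.*, 2022.
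- M. Li and S. Chen. Critical windows: Non-asymptotic theory for feature emergence in diffusion models. *ICML*, 2024.
- N. Merhav, D. Guo, and S. Shamai. Statistical physics of signal estimation in Gaussian noise: Theory and examples of phase transitions. *IEEE Trans. Inf. Theory*, 2010.
- M. Peleg, A. Sanderovich, and S. Shamai. On extrinsic information of good binary codes operating over Gaussian channels. *Eur. Trans. Telecommun.*, 2007.
- Y. Song, J. Sohl-Dickstein, D. P. Kingma, A. Kumar, S. Ermon, and B. Poole. Score-based generative modeling through stochastic differential equations. *ICLR*, 2021.
- A. Tanana. Comparison of transport map generated by heat flow interpolation and the optimal transport Brenier map. *Commun. Contemp. Math.*, 2021.
- L. Theis, T. Salimans, M. D. Hoffman, and F. Mentzer. Lossy compression with Gaussian diffusion. arXiv:2206.08889, 2022.
- Y. Wang, S. Bi, and Y.-J. A. Zhang. Training-free rate-distortion-perception traversal with diffusion. arXiv:2603.04005, 2026.
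- N. Zilberstein, M. Mardani, and S. Segarra. Flow map denoisers: Traversing the distortion-perception plane for inverse problems. arXiv:2606.19802, 2026.

## A Diffusion decoders are gradual

Each of our sources is a bounded random vector, possibly plus isotropic Gaussian noise. The score is then globally Lipschitz for $t$ bounded away from zero, so Eq. 3 has a unique solution on $(0,T]$.

**Lemma 1.** *If $0\le\gamma_t\le\gamma$, then Eq. 3 defines a $2(1+\gamma+\sqrt\gamma)^2$-gradual decoder. Ancestral sampling is 2-gradual.*

*Proof.* We have $\nabla\ln p_t(Y_t)=-\mathbb E[U\mid Y_t]/\sqrt t$ and $\mathbb E\|U\|^4\le3M^2$. By Jensen's inequality, the score has $L^4$ norm at most $3^{1/4}\sqrt{M/t}$. For $s<t$, Minkowski's inequality gives

$$\big(\mathbb E\|\hat Y_t-\hat Y_s\|^4\big)^{1/4}\le3^{1/4}\sqrt M\Big((1+\gamma)(\sqrt t-\sqrt s)+\sqrt{\gamma(t-s)}\Big).$$

Since $\sqrt t-\sqrt s\le\sqrt{t-s}$, this proves Eq. 4 and the existence of the limit $\hat Y_0$. Ancestral sampling has the same law as the forward process, whose increments are distributed as $\sqrt{t-s}\,U$. ∎

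## B Estimates for the scalar sources

Let $S$, $\Delta$ and $N$ be independent scalars, with $\Delta$ distributed as in Section 4.1. Define

$$H_1=H[S\mid aS+N],\qquad H_2=H[S\mid S(a-\Delta)+N],\qquad \chi=\mathbb E\big[\mathbb E[\Delta\mid\Delta+N]^2\big].$$

**Lemma 2.** *Let $r=\varphi(a)/a$. As $a\to\infty$,*

$$\alpha\sim\pi a^2r,\qquad\beta\sim(4-\pi)a^2r,\qquad H_1+H_2=O(ar),\qquad\chi=O(a^{3/2}r).$$

*Proof.* We can write $\xi=a\tanh\Lambda$, where $\Lambda$ has density $re^{-l^2/(2a^2)}\cosh l$. Also, $\alpha=a^2-\mathbb E\xi^2$, and so $\alpha+\beta=2a\,\mathbb E\Delta$. Dominated convergence gives

$$\frac{\alpha}{a^2r}\to\int\frac{dl}{\cosh l}=\pi,\qquad\frac{\alpha+\beta}{a^2r}\to\int2e^{-|l|}\,dl=4.$$

Next, $P(|\Lambda|\le l)\le2r\sinh l$ and $1-\tanh l\le2e^{-2l}$ for $l\ge0$. Therefore, for $x>0$ and $a\ge4$,

$$P(\Delta>x)\le r\sqrt{2a/x},\qquad P(a-\Delta\le\sqrt a)\le3r/\sqrt a. \tag{7}$$

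*Entropies.* Let $\psi(z)=\mathbb E\ln(1+e^{-a(z+N)})$. The cross-entropy of the guess $P(s\mid y)=1/(1+e^{-asy})$ gives $H_1\le\psi(a)$ and $H_2\le\mathbb E\psi(a-\Delta)$. Since $\ln(1+v)\le v^u/u$ for $u\in(0,1]$,

$$\psi(z)\le\frac a\kappa\, e^{-\kappa z+\kappa^2/2}\qquad(0<\kappa\le a).$$

We split $\mathbb E\psi(a-\Delta)$ according to $z=a-\Delta$ and use Eq. 7.

- For $z\le\sqrt a$, the choice $\kappa=1$ gives $\psi\le2a$. This range contributes at most $6r\sqrt a$.
- For $\sqrt a<z<a-1/a$, the same choice gives $\psi\le1$ when $a$ is large. This range contributes at most $\sqrt2\,ar$.
- For $z\ge a-1/a$, the choice $\kappa=a$ gives $\psi\le e^{1-a^2/2}=O(ar)$. This also bounds $H_1$.

*Defects.* Let $Z=\Delta+N$ and $E=\{1<\Delta<a-\sqrt a\}$. By Eq. 7,

$$\mathbb E[\Delta^2\mathbf 1_{E^c}]\le\int_0^12xr\sqrt{2a/x}\,dx+3a^{3/2}r=O(a^{3/2}r).$$

For large $a$ we have $P(\Delta\le1)\ge1/2$, so the density of $Z$ is at least $\varphi(a-1)/2$ on $[-(a-2),a-2]$. On this interval,

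$$P(E\mid Z)\le \frac{2P(E)}{\varphi(a-1)}=O(e^{-a}).$$

On $E$, leaving the interval requires $|N|>\sqrt a-2$, which has probability $O(e^{-a/4})$. Hence

$$\mathbb E\big[\mathbb E[\Delta\mathbf 1_E\mid Z]^2\big]\le a^2\,\mathbb E[\mathbf 1_EP(E\mid Z)]\le a^2P(E)\,O(e^{-a/4})=o(r).$$

Jensen's inequality for $\Delta\mathbf 1_{E^c}$ and the triangle inequality give the bound on $\chi$. ∎

## C Proof of Theorem 1

Let $J(b)$ be the mutual information between a uniform sign $S$ and $bS+N$. It is continuous and strictly increasing, and $J(b)\sim b^2/2$ as $b\to0$ (Guo et al., 2005). Put

$$d^2=(\alpha+\beta)/2,$$

and fix $\Gamma\ge2$ and $\theta\in(0,1/10)$. We choose the parameters in the following order.

1. Define $b_2$ by $J(b_2)=H_1+H_2$. By Lemma 2, we can fix $a$ so large that
$$\chi+b_2^2\le\theta^2d^2,\qquad\beta\ge(2-\tfrac\pi2-\theta)\,d^2. \tag{8}$$
2. Fix $0<\tau_0<\tau_1<1$, with $\tau_0$ so close to 0 and $\tau_1$ so close to 1 that
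$$\sqrt{2\Gamma\tau_0}\le\theta d,\qquad a^2\sqrt{2\Gamma(1-\tau_1)}\le\theta d,\qquad\tilde\alpha\ge(1-\theta)^2\alpha, \tag{9}$$
where $\tilde\alpha=\mathbb E(aS-g(aS+\sqrt{\tau_1}N))^2$.
3. Define $b_1$ by $J(b_1/\sqrt{\tau_1})=H_1$. Then $b_1<b_2$.

From now on only $n$ varies, and constants may depend on all the other parameters. Let $V$ be given by Eq. 6, so that $\|V\|\le \rho:=a\sqrt{2n}$. We write $y'$ and $y''$ for the two halves of $y\in\mathbb R^{2n}$ and apply $g$ coordinatewise. We also set

$$\mathrm{rms}(A)=(\mathbb E\|A\|^2/n)^{1/2},\qquad m(y)=\mathbb E[V\mid V+U=y].$$

**Lemma 3.** *There is a $c_0>0$ such that, for all large $n$, some hash function $h$ has the following properties.*

*(i) For $\tau\le1$, the pair $(K,S\mathbf 1_{K=2})$ can be estimated from $V+\sqrt\tau U$ with error probability at most $e^{-c_0n}$. For $\tau\le\tau_1$, the same is true of $(K,S)$.*

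*(ii) Conditionally on $K=1$, with $Y=V+U$, we have $\mathrm{rms}\big(\mathbb E[aS\mid Y,K=1]-g(Y')\big)=o(1)$.*

*Proof.* The estimator can add noise, so (i) only needs to be checked at $\tau=1$ and $\tau=\tau_1$. Let $Y=V+\sqrt\tau U$. For any $h$ and given $K$, the variable $\|Y''\|^2$ is distributed as a sum of $n$ independent copies of $(b_K+\sqrt\tau N)^2$. By a Chernoff bound, it determines $K$ with exponentially small error.

Now condition on $K=k$ and draw the values of $h$ independently and uniformly. Let $q_v$ be the density of $b_kv+\sqrt\tau U$ in $\mathbb R^n$, and let $q$ be its average over $v\in\{\pm1\}^n$. Define

$$w_s=P(S=s\mid Y'),\qquad\ell_s(y)=q_{h(s)}(y)/q(y).$$

For fixed $y$, the $\ell_s(y)$ are independent with mean 1. Moreover, $\ln(w_S\ell_S(Y''))$ is a sum of $n$ i.i.d. terms. Each term $Z$ is bounded above, satisfies $\mathbb Ee^{-Z}=2$, and has mean

$$\mu=J(b_k/\sqrt\tau)-H[S_1\mid Y_1'].$$

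Using $H_1=\ln2-J(a)$, we find

$$\mu=\begin{cases}H_1>0&\text{for }(k,\tau)=(2,1),\\ J(a/\sqrt{\tau_1})-J(a)>0&\text{for }(k,\tau)=(1,\tau_1),\\ J(b_1)-H_1<0&\text{for }(k,\tau)=(1,1).\end{cases}$$

In the first two cases, output any $s$ with $w_s\ell_s(Y'')>e^{\mu n/2}$. The true $S$ fails this test with exponentially small probability, by a Chernoff bound. For $s\ne S$, the value $h(s)$ is independent of $Y$. By Markov's inequality, the probability that some wrong $s$ passes is at most $\mathbb E\sum_sw_se^{-\mu n/2}=e^{-\mu n/2}$.

In the third case, fix $i$ and let $f_s=s_i-\mathbb E[S_i\mid Y']$. Then $|f_s|\le2$ and $\sum_sw_sf_s=0$, so

$$\mathbb E\big|\mathbb E[f_S\mid Y,h]\big|=\mathbb E\int\Big|\sum_sw_sf_s(\ell_s(y)-1)\Big|\,q(y)\,dy.$$

Split each $\ell_s$ according to whether $w_s\ell_s\le1/n$, and center both parts with respect to $h$. The sum of the small parts has variance at most $4\sum_sw_s/n=4/n$. The large parts contribute at most $4P(w_S\ell_S(Y'')>1/n)$ to the right-hand side. This probability tends to zero because $\mu<0$. The display therefore tends to zero uniformly in $i$, and so does the corresponding second moment since $|f_s|\le2$.

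We have bounded the averages over $h$ of two error probabilities and one mean squared error. By Markov's inequality, some $h$ makes each of them at most four times its average. ∎

Fix such an $h$. Let $\nu=\lceil e^{c_0n/2}\rceil$ and $\bar\Gamma=e^{c_0n/8}$, which exceeds $\Gamma$ for large $n$. Let $\mathcal T\subset[\tau_0,1]$ be a grid that contains $\tau_0$, $\tau_1$ and 1, has at most $\nu+3$ points, and has gaps at most $1/\nu$.

A *$\Gamma$-chain* is a family $(A_\tau)_{\tau\in\mathcal T}$ with $A_\tau\sim V+\sqrt\tau U$ that satisfies the moment bound in Eq. 4. Given a chain, draw $(K^\tau,S^\tau,\Delta^\tau,V^\tau)$ from the posterior of $(K,S,\Delta,V)$ given $V+\sqrt\tau U=A_\tau$. For each $\tau$, this tuple and $A_\tau$ have the same joint law as the source variables and their noisy observation.

**Lemma 4.** *Uniformly over $\bar\Gamma$-chains, with probability $1-o(1)$,*

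$$K^{\tau_0}=K^{\tau_1}=K^1\qquad\text{and}\qquad S^{\tau_0}=S^{\tau_1}. \tag{10}$$

*Proof.* Consider either the label $K$ on the whole grid or the label $(K,S)$ on the grid points up to $\tau_1$. By Lemma 3 and Markov's inequality, at each such point some value of the label has posterior probability at least $0.9$, except with probability $10e^{-c_0n}$. The sum of these probabilities over the grid is $o(1)$.

The posterior reweights the prior by $\exp F(v;\tau,y)$, where $F(v;\tau,y)=(\langle v,y\rangle-\|v\|^2/2)/\tau$. For neighboring grid points $s$ and $\tau$,

$$\sup_{\|v\|\le \rho}|F(v;\tau,A_\tau)-F(v;s,A_s)|\le\frac{\rho\|A_\tau-A_s\|}{\tau_0}+\frac{\rho\|A_\tau\|+\rho^2}{\nu\tau_0^2}.$$

The right-hand side has fourth moment $O(n^4\bar\Gamma^2/\nu^2)$. The probability that it exceeds $1/4$ anywhere on the grid is thus $O(n^4\bar\Gamma^2/\nu)=o(1)$.

Outside of these events, posterior probabilities change by a factor of at most $e^{1/2}$ per step. Since $0.9e^{-1/2}>1/2$, the most probable label never changes. Finally, each of the posterior samples in Eq. 10 equals the most probable label except with probability $e^{-c_0n}$. ∎

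**Lemma 5.** *Let $Y=V+U$. For all large $n$:*

*(a) $(1-2\theta)d\le\mathrm{rms}(V-m(Y))\le(1+3\theta)d$.*

*(b) There is a $V^\sharp\sim V$ with $\mathrm{rms}(V^\sharp-m(Y))\le3\theta d$.*

*(c) Every $\Gamma$-chain satisfies $\mathrm{rms}(A_{\tau_0}-m(A_1))\ge(1-6\theta)d$.*

*(d) Every $\bar\Gamma$-chain satisfies $\mathrm{rms}(A_{\tau_0}-m(A_1))\ge\sqrt\beta-4\theta d$.*

*Proof.* Define $Q=(g(Y'),0)$ if $K=1$ and $Q=(aS,0)$ if $K=2$. We first show that

$$\mathrm{rms}(Q-m(Y))\le2\theta d. \tag{11}$$

Let $\Theta=(K,S\mathbf 1_{K=2})$ and $f(Y,\Theta)=\mathbb E[V\mid Y,\Theta]$. The best approximation of $f(Y,\Theta)$ by a function of $Y$ is $m(Y)$. Replacing $\Theta$ by its estimate from Lemma 3 gives another approximation, so $\mathrm{rms}(f-m(Y))=o(1)$.

The second half of $f-Q$ has rms at most $b_2$. Given $K=1$, the first half has rms $o(1)$ by Lemma 3(ii). Given $K=2$ and $S$, the only information about $\Delta_i$ is $a-S_iY_i'$, which is $\Delta_i$ plus standard normal noise. In that case the first half has squared rms $\chi$. Eq. 8 now gives Eq. 11.

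(a) We have $\mathrm{rms}(V-Q)^2=d^2+(b_1^2+b_2^2)/2$, so $d\le\mathrm{rms}(V-Q)\le(1+\theta)d$. Apply Eq. 11.

(b) Set

$$V^\sharp=\begin{cases}\big(g(Y'),\ b_2h(\mathrm{sign}\,Y')\big)&\text{if }K=1,\\ \big(aS,\ b_1h(S)\big)&\text{if }K=2.\end{cases}$$

Given $K=1$, the coordinates of $g(Y')$ are independent copies of $\xi$. By symmetry, their signs are uniform and independent of their defects. Thus $V^\sharp$ given either type has the law of $V$ given the other, and $V^\sharp\sim V$. Moreover, $\mathrm{rms}(V^\sharp-Q)\le b_2\le\theta d$. Apply Eq. 11.

(c) Form $Q$ from $(K^1,S^1,A_1)$, so that Eq. 11 holds with $Y=A_1$. Let $\tilde Q$ be the same vector with $g(A_1')$ replaced by $g(A_{\tau_1}')$. As $g$ is $a^2$-Lipschitz, Eqs. 4 and 9 give $\mathrm{rms}(Q-\tilde Q)\le\theta d$.

A coordinate with defect $\Delta_i$ is at distance at least $\Delta_i$ from both $a$ and $-a$. On the event in Eq. 10, we therefore have

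$$\|V^{\tau_0}-\tilde Q\|^2\ge\mathbf 1_{K^{\tau_1}=1}\|aS^{\tau_1}-g(A_{\tau_1}')\|^2+\mathbf 1_{K^{\tau_0}=2}\|\Delta^{\tau_0}\|^2.$$

Each term on the right involves a single noise level, so its law does not depend on the chain. The right-hand side has mean $n(\tilde\alpha+\beta)/2\ge n(1-\theta)^2d^2$ and is bounded by $5a^2n$. By Lemma 4, $\mathrm{rms}(V^{\tau_0}-\tilde Q)\ge(1-2\theta)d$ for large $n$. Finally, $\mathrm{rms}(A_{\tau_0}-V^{\tau_0})=\sqrt{2\tau_0}\le\theta d$. The triangle inequality gives (c).

(d) With $Q$ as in (c), on the event $K^{\tau_0}=K^1$ we have

$$\|V^{\tau_0}-Q\|^2\ge\mathbf 1_{K^1=1}\sum_i\big(a-|g(A_{1,i}')|\big)^2+\mathbf 1_{K^{\tau_0}=2}\|\Delta^{\tau_0}\|^2.$$

The right-hand side has mean $n\beta$ and is bounded by $2a^2n$. So $\mathrm{rms}(V^{\tau_0}-Q)\ge\sqrt\beta-\theta d$ for large $n$. Eq. 11 and $\mathrm{rms}(A_{\tau_0}-V^{\tau_0})\le\theta d$ give (d). ∎

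*Proof of Theorem 1.* Rescaling the source and the noise together preserves Eq. 4 and all ratios of distortions. We may therefore take $T=1-\tau_0$. Let $X=V+\sqrt{\tau_0}\,U_0$, where $U_0$ is an independent standard normal vector. Then $Y_T$ is $V$ plus unit noise.

Add independent Gaussian noise of variance $\tau_0$ to $V^\sharp$ to obtain $X^\sharp\sim X$. The decoder that samples from the conditional law of $X^\sharp$ given $Y_T$ is realistic. By the triangle inequality and Lemma 5(a, b),

$$\sqrt{D_{\rm opt}/n}\le\mathrm{rms}(X^\sharp-m(Y_T))+\mathrm{rms}(m(Y_T)-X)\le(1+8\theta)d.$$

A gradual decoder yields a chain $A_\tau=\hat Y_{\tau-\tau_0}$ with $A_1=Y_T$ and $A_{\tau_0}=\hat X$. Eq. 1, applied to $V$, gives

$$\mathrm{rms}(\hat X-V)^2=\mathrm{rms}(V-m(Y_T))^2+\mathrm{rms}(A_{\tau_0}-m(A_1))^2.$$

Since $\mathrm{rms}(X-V)\le\theta d$, Lemma 5(a, c, d) implies

$$\sqrt{D_\Gamma/n}\ge\sqrt2(1-6\theta)d-\theta d,$$

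$$\sqrt{D_{\bar\Gamma}/n}\ge\sqrt{(1-2\theta)^2d^2+(\sqrt\beta-4\theta d)^2}-\theta d.$$

Using Eq. 8, the resulting lower bounds on $D_\Gamma/D_{\rm opt}$ and $D_{\bar\Gamma}/D_{\rm opt}$ tend to $2$ and $3-\pi/2$ as $\theta\to0$. Choose $\theta$ small enough and set $c=c_0/16$. ∎

## D Proof of Theorem 2

Fix $\theta$ and a source $V$ for which Lemma 5 holds, so that $n$ and $\mathcal T$ are now fixed. Call $X=C+\tilde V$ a *$\zeta$-copy* of $V$ if

- $C$ takes finitely many values, at mutual distance at least $4/\zeta$, and
- $(\tilde V,V)$ is independent of $C$, with $\|\tilde V-V\|\le\zeta$.

**Lemma 6.** *For sufficiently small $\zeta$, every $\zeta$-copy satisfies, at $T=1$,*

$$\sqrt{D_{\rm opt}/n}\le(1+7\theta)d,\qquad\sqrt{D_\Gamma/n}\ge\sqrt2(1-8\theta)d.$$

*Proof.* It suffices to prove strictly better bounds in the limit along an arbitrary sequence of copies with $\zeta\to0$, where we may pass to subsequences.

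Let $c(y)$ be a value of $C$ nearest to $y$, and let $u=\|y-c(y)\|$. Define $\Psi(y)$ as the vector in the direction of $y-c(y)$ with length $\min\{u,(2/\zeta-u)_+\}$. This map is 1-Lipschitz on each of the non-overlapping balls of radius $2/\zeta$ and vanishes on their boundaries and outside of them. It is therefore 1-Lipschitz everywhere. Also, $\Psi(C+w)=w$ when $\|w\|\le1/\zeta$. For each $\tau$, it follows that

$$\Psi(X+\sqrt\tau U)-(V+\sqrt\tau U)\to0\quad\text{in }L^2. \tag{12}$$

Let $Y=X+U$. By Bayes' formula, $\mathbb E[\tilde V\mid\tilde V+U=y]$ is uniformly bounded and converges locally uniformly to the continuous function $m(y)$. Hence $\mathbb E[\tilde V\mid Y,C]-m(\Psi(Y))\to0$ in $L^2$. Conditioning on $Y$ gives

$$\mathbb E[\tilde V\mid Y]-m(\Psi(Y))\to0\quad\text{in }L^2. \tag{13}$$

*Upper bound.* Couple $\tilde V^\sharp$ to $V^\sharp$ as $\tilde V$ is coupled to $V$, independently of $C$. Then $X^\sharp=C+\tilde V^\sharp\sim X$, so sampling $X^\sharp$ given $Y$ is a realistic decoder. Let $\phi(Y)=Y-\Psi(Y)+m(\Psi(Y))$. By Eq. 12, it differs from $C+m(V+U)$ by $o(1)$ in $L^2$. Lemma 5(a, b) gives

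$$\sqrt{D_{\rm opt}/n}\le\mathrm{rms}(X^\sharp-\phi(Y))+\mathrm{rms}(\phi(Y)-X)\le(1+6\theta)d+o(1).$$

*Lower bound.* Take any $\Gamma$-gradual decoder for each copy. Since $\Psi(X)=\tilde V$ for small $\zeta$,

$$\mathrm{rms}(\hat X-X)^2\ge\mathrm{rms}\big(\Psi(\hat X)-\mathbb E[\tilde V\mid Y]\big)^2+\mathrm{rms}\big(\tilde V-\mathbb E[\tilde V\mid Y]\big)^2.$$

By Eq. 13 and Lemma 5(a), the second term is at least $(1-2\theta)^2d^2-o(1)$.

By Eq. 12, the finite family $(\Psi(\hat Y_\tau))_{\tau\in\mathcal T}$ converges in law along a subsequence, and the limit has the marginals of a chain. It is a $\Gamma$-chain because $\Psi$ is 1-Lipschitz and moments are lower semicontinuous under weak convergence. Lower semicontinuity and Lemma 5(c) then give

$$\liminf\ \mathrm{rms}\big(\Psi(\hat Y_{\tau_0})-m(\Psi(Y))\big)\ge(1-6\theta)d.$$

Finally, $\mathrm{rms}(\Psi(\hat X)-\Psi(\hat Y_{\tau_0}))\le\sqrt{2\Gamma\tau_0}\le\theta d$. With Eq. 13, the first term is thus at least $(1-7\theta)^2d^2-o(1)$. ∎

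*Proof of Theorem 2.* Take $\theta$ small enough that $2(1-8\theta)^2/(1+7\theta)^2\ge2-\varepsilon$, and take $\zeta$ from Lemma 6. Round $V$ to a nonconstant, finitely supported $\bar V$ with $\|\bar V-V\|\le\zeta/2$. Suppose that its values have norm at most $\bar\rho$ and mutual distance at least $\delta>0$. With independent copies $\bar V_j$, set

$$X=\sum_{j\ge0}\lambda^j\bar V_j,\qquad\text{so that}\qquad\lambda^{-k}X=\sum_{j<k}\lambda^{j-k}\bar V_j+\sum_{j\ge k}\lambda^{j-k}\bar V_j.$$

For small $\lambda$, distinct digit sequences in the first sum give values at distance at least $\lambda^{-1}(\delta-2\bar\rho\lambda/(1-\lambda))$. The second sum is within $\bar\rho\lambda/(1-\lambda)$ of $\bar V_k$. If $\lambda$ is small enough, $\lambda^{-k}X$ is therefore a $\zeta$-copy for every $k$. In addition, $X$ determines all of its digits and so has no atoms. Lemma 6 and rescaling complete the proof. ∎

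## E Proof of Theorem 3

In this appendix, $a$ is large, $O(\cdot)$ hides absolute constants, and $\|\cdot\|_q$ is the $L^q$ norm. Let $X=V+U_0$, where $U_0$ is standard normal in $\mathbb R^2$ and

$$V=\begin{cases}\pm(a^3,a)&\text{with probability }(1-a^{-20})/2\text{ each},\\ \pm(0,a^{15})&\text{with probability }a^{-20}/2\text{ each}.\end{cases}$$

Writing $\Sigma=\mathrm{Cov}(X)$, we have $\Sigma_{11}=O(a^6)$, $0\le\Sigma_{12}\le a^4$ and $\Sigma_{22}\ge a^{10}$. Moreover,

$$\|X_1\|_4=O(a^3),\qquad\|X_2\|_{4/3}=O(a),\qquad\|X_2-a^{-2}X_1\|_{4/3}=O(1). \tag{14}$$

The output $\hat X$ of any realistic decoder obeys the same bounds, and its distortion is $D_{\max}-2\,\mathbb E\langle m_T(Y_T),\hat X\rangle$.

*Distortion at low bitrates.* We have $m_T(y)=(y+T\,\mathbb E[V\mid Y_T=y])/(T+1)$. Since $V$ is bounded, $\mathbb E[V\mid Y_T=y]$ is a function of $(y,1)/(T+1)$ with bounded second derivatives. At the origin, this function vanishes and its derivative in the first argument is $\mathrm{Cov}(V)=\Sigma-I$. Taylor's theorem shows that, for fixed $a$,

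$$\sqrt T\,m_T(Y_T)-\Sigma B\to0\quad\text{in }L^2\text{ as }T\to\infty,\qquad\text{where }B=Y_T/\sqrt T.$$

For large $T$ we also have $\|B_i\|_4\le2$. By Hölder's inequality and Eq. 14, the terms of $\mathbb E\langle\Sigma B,\hat X\rangle$ that do not involve $\Sigma_{22}$ sum to $O(a^9)$. Thus, for all $T\ge T_0(a)$ and all realistic decoders,

$$D_{\max}-\mathbb E\|\hat X-X\|^2=\frac{2\Sigma_{22}}{\sqrt T}\big(\mathbb E[B_2\hat X_2]+O(1)\big). \tag{15}$$

*A good decoder.* Draw an independent copy $\tilde X$ of $X$ and output $\mathrm{sign}(B_2\tilde X_2)\tilde X$. By symmetry this decoder is realistic, and

$$\mathbb E[B_2\hat X_2]=\mathbb E|B_2|\;\mathbb E|X_2|\ge\sqrt{2/\pi}\,a. \tag{16}$$

*The flow.* By Tweedie's formula, $\nabla\ln p_t(y)=(m_t(y)-y)/t$. The flow therefore satisfies

$$\frac{d}{dt}\,\frac{\hat Y_t}{\sqrt t}=-\frac{m_t(\hat Y_t)}{2t^{3/2}}.$$

Let $s=a^4$, assume $T\ge s$, and put $Z=\hat Y_{s,2}/\sqrt s$. Integrating from $s$ to $T$ and using Jensen's inequality gives

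$$\|B_2-Z\|_{4/3}\le\|X_2\|_{4/3}/\sqrt s=O(1/a).$$

Since $\hat Y_s\sim p_s$, we have $\|Z\|_{4/3}=O(1)$ and $\mathbb E[Z\hat Y_{s,1}]=\Sigma_{12}/\sqrt s=O(a^2)$. Lemma 1 gives $\|\hat X_1-\hat Y_{s,1}\|_4=O(a^2)$. By Hölder's inequality,

$$\mathbb E[B_2\hat X_1]=\mathbb E[(B_2-Z)\hat X_1]+\mathbb E[Z(\hat X_1-\hat Y_{s,1})]+\mathbb E[Z\hat Y_{s,1}]=O(a^2).$$

The last bound in Eq. 14 now yields

$$\mathbb E[B_2\hat X_2]=a^{-2}\,\mathbb E[B_2\hat X_1]+O(1)=O(1). \tag{17}$$

*Rates.* By Eqs. 15–17, there are absolute constants $c_1,c_2>0$ such that, for large $a$ and all sufficiently large $T$,

$$D_{\max}-D_{\rm opt}\ge\frac{c_1a\,\Sigma_{22}}{\sqrt T},\qquad D_{\max}-D_F\le\frac{c_2\Sigma_{22}}{\sqrt T}.$$

Let $u=D_{\max}-D$ tend to zero. The best decoder reaches distortion $D$ at $T=(c_1a\Sigma_{22}/u)^2$, while the flow requires $T\le(c_2\Sigma_{22}/u)^2$. The rate $I[X,Y_T]$ decreases in $T$ and is asymptotic to $\mathrm{tr}\,\Sigma/(2T)$ as $T\to\infty$ (Guo et al., 2005). Hence

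$$\liminf_{D\uparrow D_{\max}}\frac{R_F(D)}{R_{\rm opt}(D)}\ge\Big(\frac{c_1a}{c_2}\Big)^2,$$

which exceeds $L$ for large $a$. ∎
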